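# Voting by stakes and irrational herding in group choice dilemmas on hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a group choice dilemma, groups vote between a risky and a safe option while their members imitate successful co-members. We determine which deterministic monotone voting rules protect such a population from herding on the worse option. All groups face the same dilemma, and selection is weak but independent of the population size. If no losing coalition has more at stake than a winning one, herding is excluded on every connected hypergraph with bounded degrees, group sizes and stakes. Every other rule, combined with two-person groups that satisfy the condition, herds on some such hypergraphs. Under a strict form of the condition, large populations with a spectral gap and no dominant agent converge exactly to the Nash equilibrium, and the degrees may then be unbounded. Simple majority with accumulated payoffs can violate the condition, and we construct bounded-degree hypergraphs on which it herds.

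---

*Group choice dilemmas* arise when a committee, a jury or a firm has to settle on either a risky action or a safe one. Opinions spread between people, and a decision scheme turns the opinions in each group into one action. Civilini, Anbarci and Latora [1] coupled these two processes in an evolutionary game on hypergraphs. In their simulations the population reaches the Nash equilibrium (NE) when the co-membership degrees have a finite second moment, and can herd irrationally on the risky option otherwise.

Their model raises a basic question. The members of a group gain or lose together, however they voted. A dissenter therefore profits from a good decision and may be imitated because of it. For which decision schemes does imitation favour the better opinion at all?

Existing methods leave this open. Weak-selection formulas give the first-order effect of selection on a given finite network or hypergraph [2–4], but its sign must be evaluated case by case. Moment closures treat nonlinear games approximately [5]. Rigorous large-population limits are known for lattices [6], and for pairwise games with comparable degrees and vanishing selection [7]. Imitation can make layered majorities accurate when pivotal voters receive special rewards [8], whereas rewards here are shared. Finally, weighting votes by stakes is a known principle of social choice, justified by static welfare arguments [9–11].

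In this Letter we show that a version of that principle is the exact condition for immunity to herding on all bounded-degree hypergraphs, at small fixed selection strength. The proof rests on an identity that expresses selection through the events at which groups reverse their decisions.

**Model.** There are $M$ agents and $N$ groups, and repeated groups are allowed. Agent $i$ belongs to $k_i$ groups and is either tempted ($x_i=1$) or safe ($x_i=0$). Group $g$ takes the risk when $f_g(x)=1$. The rule $f_g$ is a monotone $\{0,1\}$-valued function of the set of tempted members, with $f_g(\emptyset)=0$ and $f_g(g)=1$. Coalitions with value $1$ are *winning* and the others are *losing*.

With $z=N^{-1}\sum_g f_g(x)$, the payoff of agent $i$ is

$$\pi_i=\sum_{g\ni i}a_{ig}\,[S+f_g(x)\Delta(z)].\tag{1}$$

Here $a_{ig}>0$ is the agent's share, $S$ is the safe payoff, and the Lipschitz function $\Delta$ is the expected advantage of the risky option. In Ref. [1], for a cost independent of group size, $\Delta$ is the extra reward times the success probability, minus the cost. If $\Delta>0$ on $[0,z^*)$ and $\Delta<0$ on $(z^*,1]$, with $0<z^*<1$, we call $z^*$ the interior NE.

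Let $n_{ij}$ count the groups shared by $i\ne j$. The co-membership network has weights $\omega_{ij}=\min(n_{ij},1)$, as in Ref. [1], or $\omega_{ij}=n_{ij}$. Put

$$h_i=\sum_j\omega_{ij},\quad H=\sum_ih_i,\quad P_{ij}=\frac{\omega_{ij}}{h_i},\quad \mu_i=\frac{h_i}{H},\quad m=\sum_i\mu_ix_i .$$

Agent $i$ copies agent $j$ at the Fermi rate $2P_{ij}/(1+e^{-w(\pi_j-\pi_i)})$, where $w$ is the selection strength.

We define the *stake* of $i$ in $g$ as

$$s_{ig}=h_i\,a_{ig},\tag{2}$$

the agent's share multiplied by the number of links on which its payoff is compared. Write $s_g(A)=\sum_{i\in A}s_{ig}$, and let $s_g(x)$ be the stake of the tempted members. A group is *aligned* if

$$s_g(W)\ge s_g(L)\quad\text{for every winning }W\text{ and every losing }L.\tag{3}$$

Equivalently, it uses weighted majority with the stakes as weights, with any quota and any tie-breaking rule. The smallest difference in Eq. (3) is its *margin*.

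For averaged payoffs, $a_{ig}=1/h_i$, simple majority, two-thirds majority and all other quota rules are aligned with margin $1$. For the accumulated payoffs of Ref. [1], $a_{ig}=|g|^{-\zeta}$, the stakes within a group are proportional to $h_i$, and equal votes need not be aligned.

A population is *$B$-admissible* if it is connected, $2\le|g|\le B$, $1/B\le s_{ig}\le B$ and $k_i\le Bh_i$. It is *$B$-bounded* if also $k_i\le B$.

**Results.** Aligned groups are protected whatever the geometry, even if they differ in size, quota and stakes.

**Theorem 1.** *Given $B$, $S$ and $\Delta$, there are $w_0,c,C>0$ such that the following holds for $0<w\le w_0$ in every $B$-bounded population of aligned groups.*

*(a) If $\Delta$ is a nonzero constant and $n$ agents initially prefer the better option, the population reaches consensus on that option with probability at least $1-e^{-cwn}$.*

*(b) If $\Delta(0)>0>\Delta(1)$ and each opinion initially has at least $\epsilon M$ supporters, the probability of any consensus by time $t$ is at most $C(1+Mt)e^{-cw\epsilon M}$.*

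On well-connected hypergraphs we can identify the long-run state, with no moment condition on the degrees.

**Theorem 2.** *Let $\Delta$ have an interior NE $z^*$, and fix $S$ and $B,\lambda,\epsilon>0$. There is $w_0>0$ with the following property. Take $B$-admissible populations with $\max_i\mu_i\to0$, in which all groups are aligned with margin at least $1/B$ and $P$ has spectral gap at least $\lambda$. If initially $\epsilon\le m\le1-\epsilon$, then for each fixed $0<w\le w_0$,*

$$\lim_{t\to\infty}\ \limsup_{M\to\infty}\ \mathbb E|z_t-z^*|=0 .$$

To state the converse, consider a sequence of populations with $M\to\infty$. We call the safe consensus a *trap* if, for every $S$ and every $\Delta$ with $\Delta(0)>0$, there are $p_0,w_0,C>0$ with the following property. For each fixed $0<w\le w_0$, any state with at most $p_0M$ tempted agents reaches the safe consensus by time $Cw^{-1}\log M$, with probability tending to one. A macroscopic minority is thus eliminated although its option pays strictly more. A trap at the risky consensus is defined symmetrically, with $\Delta(1)<0$.

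**Theorem 3.** *Take any rule and positive stakes that are not aligned. For some $B$ there is a sequence of $B$-bounded populations, with $\omega_{ij}=n_{ij}$ and spectral gap bounded below, in which the safe consensus is a trap. Each group either has the given rule and stakes or is an aligned pair. The same holds for the risky consensus.*

Theorems 1 and 3 show that Eq. (3) is necessary and sufficient for protection in all bounded populations. The pairs in Theorem 3 are given small stakes. No such freedom is needed to make the model of Ref. [1] herd.

**Theorem 4.** *Let $a_{ig}=|g|^{-\zeta}$ with $0\le\zeta\le1$, and $\omega_{ij}=\min(n_{ij},1)$. Let all groups use simple majority, with ties going to a fixed option. There is a sequence of hypergraphs with bounded degrees and group sizes, and spectral gap bounded below, on which both consensus states are traps. If the majority is instead weighted by the degrees $h_i$, Theorems 1 and 2 apply to the same hypergraphs and payoffs.*

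The proofs are in the Supplemental Material (SM). We describe their common mechanism here. Let $\mathcal L_0$ be the generator at $w=0$, which is the voter model, and let $u_i=\sum_{g\ni i}a_{ig}f_g$. To first order in $w$, the decisions give the density a drift $w\Delta G$, where

$$G=\tfrac12\sum_{i,j}\mu_iP_{ij}(u_j-u_i)(x_j-x_i)=-\frac1H\sum_gf_g\,\mathcal L_0s_g .\tag{4}$$

The second form follows from the symmetry of $\mu_iP_{ij}$, and explains the definition of stakes.

Let $x^i$ be $x$ with opinion $i$ flipped, and let $r_i(x)$ be the neutral rate of that flip. For any numbers $\sigma_g$, set

$$\Phi=\frac1H\sum_gf_g\,(s_g-\sigma_g),\qquad R=\frac1H\sum_g\sum_{i\in g}r_i(x)\,[f_g(x^i)-f_g(x)]\,[s_g(x^i)-\sigma_g].$$

The product rule $f'(s'-\sigma)-f(s-\sigma)=(f'-f)(s'-\sigma)+f(s'-s)$ gives the *reversal identity*

$$G=R-\mathcal L_0\Phi ,\tag{5}$$

a discrete analogue of Tanaka's formula. The term $\mathcal L_0\Phi$ averages out over time, and $R$ involves only flips that reverse a decision.

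For an aligned group we take $\sigma_g$ midway between the largest losing stake and the smallest winning stake. Every reversal, in either direction, then contributes $|s_g(x^i)-\sigma_g|\ge0$. If instead $s_g(W)<s_g(L)$, a group that adopts the risk through $W$ and abandons it through $L$ contributes $s_g(W)-s_g(L)<0$ per cycle. A suitable hypergraph makes such cycles dominant.

In conclusion, immunity to herding in bounded populations is decided by a condition that can be checked one group at a time. A finite second moment of the degrees does not guarantee the NE (Theorem 4), and with averaged payoffs a divergent one does not prevent it (Theorem 2). Our bounds on $w$ are not optimized, and the traps use large, though bounded, degrees. Accumulated payoffs with unbounded degrees give unbounded stakes, so the particular scale-free transition simulated in Ref. [1] lies outside these theorems.

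### References

[1] A. Civilini, N. Anbarci and V. Latora, Phys. Rev. Lett. **127**, 268301 (2021); arXiv:2104.11270.

[2] B. Allen et al., Nature **544**, 227 (2017).

[3] A. McAvoy and B. Allen, J. Math. Biol. **82**, 14 (2021).

[4] A. Sheng, Q. Su, L. Wang and J. B. Plotkin, Nat. Comput. Sci. **4**, 274 (2024).

[5] A. Sheng, A. McAvoy, Y. Tian, S. Zhang, A. Fontan and J. B. Plotkin, arXiv:2605.23444.

[6] J. T. Cox, R. Durrett and E. A. Perkins, Astérisque **349** (2013).

[7] Y.-T. Chen, arXiv:2010.06025.

[8] G. Wang, Q. Su and J. B. Plotkin, arXiv:2610.05676.

[9] S. Barberà and M. O. Jackson, J. Polit. Econ. **114**, 317 (2006).

[10] H. Brighouse and M. Fleurbaey, J. Polit. Philos. **18**, 137 (2010).

[11] Y. Azrieli and S. Kim, Int. Econ. Rev. **55**, 1067 (2014).

[12] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985).

[13] S. N. Ethier and T. G. Kurtz, *Markov Processes* (Wiley, 1986).

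[14] A. Lubotzky, R. Phillips and P. Sarnak, Combinatorica **8**, 261 (1988).

---

# Supplemental Material

## I. Drift of the weighted density

We treat the dynamics as a perturbation of the voter model, as in Refs. [6, 7], and use the perturbed test function method [13]. The positive constants $c,C$ may change from line to line, but never depend on $M$, $w$ or $x$.

Let $\mathcal L$ be the full generator and $U_t=e^{t\mathcal L_0}$. Voter duality [12] states that $U_t\phi(x)=\mathbb E\,\phi(x\circ\xi_t)$. The *lineages* $\xi_t(i)$ are random walks with jump rates $P_{ij}$, which move independently until they meet and then merge. We write $p_t$ for the kernel of one lineage. It is reversible with respect to $\mu$.

Let $\partial_v\phi$ be the change in $\phi$ when $x_v$ goes from $0$ to $1$, and define

$$\|\phi\|=\max_{v,x}\frac{|\partial_v\phi(x)|}{\mu_v},\qquad D=\sum_{i,j}\mu_iP_{ij}\mathbf 1\{x_i\ne x_j\}\le2m .$$

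Admissibility makes the payoffs bounded and $H$ comparable to $N$. Duality gives $|\partial_vU_t\phi|\le\|\phi\|\sum_i\mu_ip_t(i,v)$. Hence

$$\|U_t\phi\|\le\|\phi\|,\qquad|(\mathcal L-\mathcal L_0)\phi|\le Cw\|\phi\|D,\qquad|G|\le CD.\tag{S1}$$

Draw a uniform group $g$, a uniform member $i$, and an agent $j$ with probability $P_{ij}$. We call $g\cup\{j\}$ the *sample*. It contains any given $v$ with probability at most $C\mu_v$. Each of $z,G,\Phi,R$ is an average over this draw of a bounded function of the opinions in the sample. All four therefore have norm at most $C$.

Write $\pi_i=b_i+\Delta(z)u_i$, where $b_i=S\sum_{g\ni i}a_{ig}$. The copying rate equals $P_{ij}[1+\tanh(w(\pi_j-\pi_i)/2)]$. For $\Delta=0$ these rates satisfy detailed balance with the probability vector $\tilde\mu_i\propto\mu_ie^{wb_i}$, so $\tilde m=\sum_i\tilde\mu_ix_i$ has zero drift. Restoring $\Delta$ adds $\frac12w\Delta(z)P_{ij}(u_j-u_i)(1+O(w))$ to each rate. Since $\tilde\mu_i=\mu_i(1+O(w))$,

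$$\mathcal L\tilde m=w\Delta(z)\,[G+O(wD)].\tag{S2}$$

Let $\chi$ vanish at the safe consensus and satisfy $\|\chi\|\le C$. Put $\Psi=\tilde m+w\Delta(0)\chi$. For small $w$ we have $m/2\le\Psi\le2m$. Since $z\le Cm$, Eqs. (S1) and (S2) give

$$\mathcal L\Psi=w\Delta(0)\,[G+\mathcal L_0\chi]+O\big(w(w+m)D\big).\tag{S3}$$

When $\Delta$ is constant, the error is $O(w^2D)$.

In a $B$-bounded population, $\mu_i$ is comparable to $1/M$. The jumps of $\Psi$ are then at most $C/M$, and their total rate is at most $CMD$. Thus, for $|\vartheta|\le M$,

$$\mathcal Le^{\vartheta\Psi}\le e^{\vartheta\Psi}\,[\vartheta\mathcal L\Psi+C\vartheta^2D/M].\tag{S4}$$

These formulas also hold at the risky consensus. Replacing $\Delta(z)$ by $\Delta(1)$ changes the rates by $O(w(1-m))P_{ij}$. Exchanging the two opinions then gives the model with safe payoff $S+\Delta(1)$, advantage $-\Delta(1)$ and *dual rules* $f_g^*(A)=1-f_g(g\setminus A)$. The change of rates is absorbed in the error of Eq. (S3). A rule is aligned if and only if its dual is.

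## II. Aligned groups on arbitrary hypergraphs

We prove Theorem 1. All terms of $R$ are nonnegative, and we first show that

$$U_1R\ge cD.\tag{S5}$$

The midpoint choice of $\sigma_g$ gives $1/(2B)\le\sigma_g\le s_g(g)-1/(2B)$. Call a group *divided* if it contains both opinions. Every member of a divided group copies an opposing member at rate at least $B^{-2}$.

Let $g$ be divided with $f_g=0$; the case $f_g=1$ is symmetric. Convert its safe members one at a time until a flip $y\to y'$ reverses the decision. There are two cases.

- If $s_g(y')-\sigma_g\ge1/(2B)$, the group contributes at least $c/H$ to $R$ in state $y$.
- Otherwise $y'$ is still divided. Also $\sigma_g-s_g(y)\ge1/(2B)$, because each stake is at least $1/B$. The reverse flip then contributes at least $c/H$ in state $y'$.

Either state is reached by at most $B$ copies inside $g$. With probability at least $c$, these are the only revisions by members of $g$ before time $1$. Each divided group therefore contributes at least $c/H$ to $U_1R$. Every discordant link lies in a divided group, so Eq. (S5) follows.

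Take $\chi=\Phi+\int_0^1U_tR\,dt$. By Eq. (5), $G+\mathcal L_0\chi=U_1R$. Suppose $\Delta(0)>0$. For small $w$, Eqs. (S3) and (S5) give $\mathcal L\Psi\ge cwD$ on a region $\{m\le p\}$, where $p>0$ is a constant. For constant $\Delta$ we may take $p=1$. By Eq. (S4), $e^{-c'wM\Psi}$ is a supermartingale in this region if $c'$ is small. Optional stopping yields

$$\mathbb P_x(\text{safe consensus before }m>p)\le e^{-cwMm(x)}.\tag{S6}$$

A finite connected population reaches consensus almost surely. This proves (a), with negative $\Delta$ covered by symmetry.

For (b), a visit to $\{m\le p\}$ starts either at time zero, with $m\ge c\epsilon$, or at a jump, with $m\ge p-C/M$. By Eq. (S6) it ends in the safe consensus with probability at most $Ce^{-cw\epsilon M}$. The expected number of visits starting by time $t$ is at most $1+2Mt$. The risky consensus is treated in the same way. ∎

## III. Convergence to the Nash equilibrium

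We prove Theorem 2. In this section only, the neutral model is the voter model with $\Delta=0$ and the given $w$. The symbols $\mathcal L_0,U_t,p_t,R$ and $G=-H^{-1}\sum_gf_g\mathcal L_0s_g$ refer to that model, and we drop the tildes from $\tilde\mu$ and $\tilde m$. This changes $G$ by $O(wD)$, so Eq. (S2) persists, as do Eq. (5) and the norm bounds. By comparison of Dirichlet forms, the gap is at least $\lambda/2$ for small $w$.

Terms $o(1)$ vanish as $M\to\infty$, uniformly in the configuration and on bounded time intervals.

### Local equilibrium

Let $\bar\mu=\max_v\mu_v$, and let $\Pi$ be the partition of the sample into merged lineages at time $\bar\mu^{-1/2}$.

**Lemma 1.** *Give each agent one of at most four marks. Conditionally on the sample, compare two marked partitions:*

*(i) the partition at time $t$, each block carrying the mark at the position of its lineage;*

*(ii) $\Pi$, its blocks carrying the marks of independent $\mu$-distributed agents.*

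*Their total variation distance, averaged over the sample, is at most $Ce^{-ct}+o(1)$.*

*Proof.* Independent walks from $a$ and $b$ coincide at time $u$ with probability at most $\frac12\sum_v[p_u(a,v)^2+p_u(b,v)^2]$. Summed over pairs and averaged over the sample, this is at most

$$C\sum_{a,v}\mu_ap_u(a,v)^2=C\sum_v\mu_vp_{2u}(v,v)\le C(\bar\mu+e^{-\lambda u}).$$

Two independent walks that meet stay together for a unit of time with probability at least $c$. Integrating over $u$, the averaged probability of a meeting during $[t/2,\bar\mu^{-1/2}]$ is at most $Ce^{-ct}+C\bar\mu^{1/2}$.

Up to this error, both partitions equal the partition at time $t/2$, and its lineages move independently afterwards. Their positions at time $t/2$ have averaged intensity at most $C\mu$. For the indicator $y$ of any mark, the gap gives $\|p_{t/2}y-\mu(y)\|_{L^2(\mu)}\le e^{-ct}$. The lemma follows. ∎

Let $Z_g(p)$ be the expectation of $f_g$ when the blocks of $\Pi$ are tempted independently with probability $p$. Define $Z(p)$ and $\Gamma(p)$ from $z$ and $G$ in the same way. These are uniformly bounded polynomials of degree at most $B+1$. Every nonconstant monotone function has a pivotal configuration, so

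$$p^B\le Z_g(p)\le1-(1-p)^B,\qquad Z'(p)\ge\min(p,1-p)^B .$$

By Lemma 1, each of the following is at most $Ce^{-ct}+o(1)$:

$$\frac1N\sum_g|U_tf_g-Z_g(m)|,\quad|U_tG-\Gamma(m)|,\quad|U_{2t}\Phi-U_t\Phi|,\quad\sum_v|\partial_vU_tz-\mu_vZ'(m)|.\tag{S7}$$

For the first three, use the marks $x_v$. For the last, use the marks $(x_v,\eta_v)$ with arbitrary signs $\eta_v$. The quantity $\sum_v\eta_v\partial_vU_tz$ is the expected sum of the signs of the pivotal blocks of a uniform group. Under (ii) this expectation is $\mu(\eta)Z'(m)$, because $Z'$ is the expected number of pivotal blocks. Maximizing over the signs gives the bound.

### Positivity of the selection gradient

Fix $0<p<1$ and configurations with $m\to p$. Integrating Eq. (5) from $T$ to $2T$ and using Eq. (S7) gives

$$T\,\Gamma(p)=\int_T^{2T}U_tR\,dt+O(e^{-cT})+o(1).$$

By the margin assumption, every reversal has weight at least $1/(2B)$. The integral is therefore at least $c$ times the expected fraction of groups whose decisions at times $T$ and $2T$ differ in the neutral model.

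In that model $m$ is a martingale with variance $O(T\bar\mu)$. Condition on the state at time $T$ and apply the first bound of Eq. (S7). The expected fraction is then at least $\min(p,1-p)^B-Ce^{-cT}-o(1)$. Choosing $T$ large shows that, on each compact subinterval of $(0,1)$,

$$\Gamma\ge c_0>0\quad\text{for all large }M.\tag{S8}$$

### Limiting paths

If $\|\phi\|\le C$, the martingale part of $\phi(x_t)$ has variance $O(t\bar\mu)$ and its drift is bounded. Hence $(m_t,z_t,G_t)$ is tight, with Lipschitz limits. Pass to a subsequence on which its law, $Z$ and $\Gamma$ converge.

Put $e_v=(\mathcal L-\mathcal L_0)x_v$, so that $|e_v|\le Cw|z-z^*|$ and $\mathcal Lm=\sum_v\mu_ve_v$. Dynkin's formula gives, for $s\le t$ and with an error vanishing in probability,

$$\phi(x_t)=U_{t-s}\phi(x_s)+\int_s^t\sum_ve_v(x_u)\,\partial_vU_{t-u}\phi(x_u)\,du+o(1).$$

First take $\phi=G$ and $s=t-T$, with $T\ge1$. By Eqs. (S2) and (S7), the limiting paths satisfy

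$$\dot m_t=w\Delta(z_t)\gamma_t,\qquad|\gamma_t|\le C,\qquad|\gamma_t-\Gamma(m_t)|\le C(e^{-cT}+wT)\ \text{ for a.e. }t\ge T.\tag{S9}$$

Next take $\phi=z$ and $s=0$, and use Eq. (S7) to replace $\partial_vU_{t-u}z$ by $\mu_vZ'(m_u)$. The resulting integral is $Z(m_t)-Z(m_0)+o(1)$. Therefore

$$|z_t-Z(m_t)|\le Ce^{-ct}+Cw\int_0^te^{-c(t-u)}|z_u-z^*|\,du.\tag{S10}$$

Choose $\epsilon'>0$, depending only on $B,\epsilon,z^*$, so that $m_0$ and $Z^{-1}(z^*)$ lie in $[2\epsilon',1-2\epsilon']$. Let $\mathcal I=[\epsilon',1-\epsilon']$. Take $T$ large and then $w_0$ small. Equations (S8)–(S10) give three facts:

- $m_t$ stays in the interior of $\mathcal I$ until time $T$.
- After time $T$, $\gamma_t\ge c_0/2$ while $m_t\in\mathcal I$.
- After time $T$, $z_t-z^*$ has the sign of $Z(m_t)-z^*$ whenever $m_t$ is near an endpoint of $\mathcal I$.

Thus $m_t$ never leaves $\mathcal I$.

Let $\delta=\limsup_{t\to\infty}\sup|z_t-z^*|$, where the supremum is over all limiting paths satisfying these relations. Fix $\eta>0$. By Eq. (S10), $|z_t-Z(m_t)|\le C_1w\delta+\eta$ after a time common to all paths.

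From then on, whenever $|Z(m_t)-z^*|>C_1w\delta+2\eta$, the difference $z_t-z^*$ has the same sign as $Z(m_t)-z^*$ and has size at least $\eta$. By Eq. (S9), $Z(m_t)$ then moves towards $z^*$ at a speed bounded below. So $|Z(m_t)-z^*|\le C_1w\delta+2\eta$ after another common time.

It follows that $\delta\le2C_1w\delta+3\eta$ for every $\eta>0$. For $w<1/(2C_1)$ this forces $\delta=0$. ∎

## IV. A criterion for traps

A *module* is a finite connected hypergraph, with rules and stakes, in which some agents are designated as *roots*. Place a copy at each vertex of a $d$-regular graph. For each edge, add one group consisting of the roots of both modules. These edge groups have a common rule and common stakes, symmetric between the two sides. The *type* of an agent is its position in the module.

For every prime $d-1\equiv1\pmod4$ there are connected $d$-regular graphs with girth tending to infinity and second adjacency eigenvalue at most $2\sqrt{d-1}$ [14]. With the module and $d$ fixed, they give $B$-bounded populations for some $B$.

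These populations have a spectral gap bounded below. Indeed, the variance of a function is controlled by its variation within modules together with its variance over one chosen root per module. The first is bounded by the Dirichlet form because the module is connected, and the second because the graph is an expander.

Now build the same population on the infinite $d$-regular tree. Let $A_g(j)$ be the set of members of $g$ whose lineages eventually merge with that of $j$. Define

$$\ell_{ig}=\mathbb Ef_g(A_g(i))-\sum_jP_{ij}\,\mathbb Ef_g(A_g(j)),\qquad\Lambda=\sum_{i\text{ in one module}}\ \sum_{g\ni i}s_{ig}\ell_{ig}.$$

**Lemma 2.** *If $\Lambda<0$, the safe consensus is a trap. If $\Lambda<0$ for the dual rules, the risky consensus is a trap.*

*Proof.* Let $A_g^T(j)$ be defined using only mergers up to time $T$. If at most one of the distinct ancestors of $g\cup\{j\}$ is tempted, then

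$$f_g(x\circ\xi_T)\,x_{\xi_T(k)}=f_g(A^T_g(k))\,x_{\xi_T(k)}\qquad\text{for }k\in g\cup\{j\}.$$

The lineages of $a$ and $b$ end at distinct tempted agents with probability at most $(p_Tx)_a(p_Tx)_b$. Averaged over the sample, this is at most $C\|p_Tx\|^2_{L^2(\mu)}\le C(m^2+e^{-cT}m)$. Equation (4) therefore gives

$$U_TG=\frac1H\sum_v\beta_T(v)x_v+O(m^2+e^{-cT}m),$$

with constants independent of $T$, where

$$\beta_T(v)=\sum_i\sum_{g\ni i}s_{ig}\sum_jP_{ij}\,\mathbb E\big[f_g(A_g^T(i))\mathbf 1\{\xi_T(i)=v\}-f_g(A_g^T(j))\mathbf 1\{\xi_T(j)=v\}\big].$$

Fix $T$. The number of steps of a lineage has Poisson tails. As the girth grows, $\beta_T(v)$ therefore converges uniformly to its value on the tree, which depends only on the type of $v$. Averaging over the modules of the finite graph identifies this value. It is the same expression with $i$ restricted to one module and "$=v$" replaced by "has the type of $v$".

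The sets $A_g^T$ eventually stop changing. The type of a lineage is a finite irreducible Markov chain with stationary law $h_v/h_{\rm mod}$, where $h_{\rm mod}$ is the total degree of a module. Apply the Markov property at a large fixed time and then let $T\to\infty$. The tree value tends to $\Lambda h_v/h_{\rm mod}<0$.

We can thus fix $T$ and $p>0$ such that $U_TG\le-cm$ on $\{m\le p\}$ for all large $M$. Take $\chi=\int_0^TU_tG\,dt$, so that $G+\mathcal L_0\chi=U_TG$. After decreasing $p$ and $w_0$, Eq. (S3) gives $\mathcal L\Psi\le-cw\Psi$ on $\{m\le p\}$.

By Eq. (S4) and $D\le2m$, the process $e^{c'wM\Psi}$ is a supermartingale in this region for small $c'$. Starting from $m\le p/8$, the probability of ever leaving the region is at most $e^{-cwM}$.

The process $e^{cwt}\Psi$ is also a supermartingale there, and $\Psi\ge c/M$ before the safe consensus. The probability of remaining in the region without consensus until time $t$ is therefore at most $CMe^{-cwt}$. This proves the first claim. The second follows from the symmetry in Sec. I. ∎

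On the tree, the successive modules visited by a lineage form a simple random walk. This walk visits a specified neighbour of its starting point with probability $1/(d-1)$. We will use two consequences, for any fixed number of lineages.

**(E1)** Lineages starting in adjacent modules merge with probability $O(1/d)$.

**(E2)** For lineages starting in one module, outside an event of probability $O(1/d)$, a lineage that leaves the module takes part in no further merger.

## V. A trap for every rule that is not aligned

We prove Theorem 3. Let the rule $f$ have $q$ seats, with stakes $s_1,\dots,s_q$. There are a minimal winning $W$ and a maximal losing $L$ with $s(W)<s(L)$. Neither contains the other. Number the seats so that

$$W=\{1,\dots,\alpha\},\qquad L=\{\beta+1,\dots,r\},\qquad1\le\beta\le\alpha<r\le q.$$

The module contains a path $v_1,\dots,v_{n+r}$, and $v_1$ is its only root. Agents $v_k$ and $v_{k+1}$ share $K^{n+r-k}$ two-person groups. There is one group with rule $f$, in which $v_{n+i}$ takes seat $i$ for $i\le r$. Each remaining seat is taken by a new agent, who shares $K$ two-person groups with a private partner. Choose $d\ge K^{n+r}$.

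All pairs, including the edge groups, require unanimity and have equal stakes $\epsilon$, so they are aligned. The shares are $a_{ig}=s_{ig}/h_i$. Lineages do not depend on $\epsilon$, and we choose $\epsilon$ last. It therefore suffices to make the contribution of the group with rule $f$ to $\Lambda$ negative.

Let $K\to\infty$ with $n$ fixed. The following events have probability tending to one.

- Lineages on the path step only towards the root, and then leave the module.
- The lineage of a seat $i>r$ stays within its private pair until the path lineages have left, and it merges with its partner's lineage.

Hence $\ell_{ig}\to0$ for $i>r$. By (E2), these seats also do not join the blocks of path lineages. The contribution converges to

$$\Lambda_n=\sum_{i=1}^rs_i\,\mathbb E\big[f(A(v_{n+i}))-f(A(v_{n+i-1}))\big],$$

computed for coalescing walks that step towards the root at rate $1$ and are removed on leaving it.

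The blocks are now intervals. Say there is a *break* at $i$ if the lineages of $v_{n+i-1}$ and $v_{n+i}$ never merge. For the pair $v_k,v_{k+1}$, this means that a fair $\pm1$ walk from $0$ makes $k$ upward steps before hitting $-1$. The probability is $\binom{2k}{k}4^{-k}$. Each break therefore has probability $(1+o(1))/\sqrt{\pi n}$.

Two given breaks occur together with probability $O(1/n)$. To see this, consider three walkers with gaps $X$ and $Y$. Until a collision, and before any removal, the drift of $XY$ is $Y+(X-Y-1)-X=-1$. Without removal, the first collision thus has mean time at most $r^2$. It occurs after time $n/2$ with probability $O(1/n)$. The leading walker is removed before time $n/2$ with probability $O(1/n)$ as well.

If the only break is at $i$, the sum defining $\Lambda_n$ takes the value $s_i[f(\{i,\dots,r\})-f(\{1,\dots,i-1\})]$. By maximality of $L$, the first coalition wins exactly when $i\le\beta$. By minimality of $W$, the second wins exactly when $i>\alpha$. Hence

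$$\sqrt{\pi n}\,\Lambda_n\ \longrightarrow\ \sum_{i\le\beta}s_i-\sum_{\alpha<i\le r}s_i=s(W)-s(L)<0 .$$

Choose $n$ large, then $K$ large, then $\epsilon$ small. This gives $\Lambda<0$, and Lemma 2 applies. For the risky consensus, apply the construction to $f^*$ and exchange the opinions. ∎

## VI. A trap for simple majority with accumulated payoffs

We prove Theorem 4. The stakes are now fixed at $h_i|g|^{-\zeta}$. We make the auxiliary groups negligible by arranging that a single lineage rarely holds a majority in those with large stakes.

### The module

The parameters $n,\tau,J,K$ are chosen large, in this order. Take $d$ comparable to $K^{3/2}$, with $d-1$ a prime congruent to $1$ modulo $4$. The module has a set $\mathcal A$ of seven roots, an agent $o$ called the chair, and the following groups.

1. There are $K$ *committees*, each consisting of $o$ and $2n$ new ordinary members. Each committee has its own adviser $b$, who is not a member.
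2. Each ordinary member $l$ lies in $J$ groups $\{l,b,y\}$, each with a new relay agent $y$.
3. Each adviser lies in $J^2$ groups $\{b,y\}\cup\mathcal A$, each with a new relay agent $y$.
4. There are $KJ$ *clubs*, each consisting of $\tau$ new agents. Each club member $u$ also lies in the group $\{o,u\}\cup\mathcal A$.

With $n,\tau,J$ fixed, the chair has degree of order $K$. A root has $7d$ neighbours outside the module and $O(K)$ inside it. The other $O(K)$ agents have bounded degrees, and together they contribute $O(K)$ to $\Lambda$.

### Groups containing roots

A step from a root stays in the module with probability $O(K/d)$. Suppose the lineages of $k$ given roots all merge before any of them leaves. Then the first $k-1$ steps taken from roots must all stay in the module. By (E2), the $k$ lineages all merge with probability $O((K/d)^{k-1}+1/d)$.

Note that $|\ell_{ig}|$ is at most the probability that some block of $g$ is winning. In a nine-person group from items 3 and 4, a winning block contains at least three roots. There are $O(K)$ such groups, with stakes $O(d)$. They contribute $O(K^3/d+K)$.

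In a fourteen-person edge group, a winning block has at least seven members under either tie convention. It either meets both modules or contains all the roots of one. By (E1) and the bound above, this has probability $O(1/d)$. There are $d$ such groups, with stakes $O(d)$, and they contribute $O(d)$.

Writing $\ell$ for the value of $\ell_{og}$ in a committee, we obtain

$$\Lambda=Kh_o(2n+1)^{-\zeta}\,\ell+O(K^{3/2}).\tag{S11}$$

Since $Kh_o$ is of order $K^2$, it remains to choose $n,\tau,J$ with $\limsup_{K\to\infty}\ell<0$.

### The chair's term

Follow the ordinary members of one committee, and one further lineage starting at $o$ or at a random neighbour of $o$. Let $K\to\infty$ and then $J\to\infty$. The neighbour is a club member with probability tending to one, and the lineages approach the following system.

- An ordinary member steps to a fresh relay, which steps back or on to $b$ with equal probabilities.
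- The adviser steps to a fresh relay from item 3, which steps to a uniform element of $\{b\}\cup\mathcal A$.
- The chair steps to a club. From a club, a lineage moves to the chair and to each root at rate $\eta=1/(\tau+7)$.
- A lineage at a root leaves for good at its next step.

Each lineage in this system takes finitely many steps almost surely. Together with (E2), this allows the two systems to be coupled with probability tending to one.

Realize the steps by a rate-one Poisson clock at each agent. Fix a root. Let $I_s$ count the ordinary members whose lineages reach this root within the same interval between its clock rings as time $s$.

The ordinary members first reach $b$ at independent, identically distributed times. These times are independent of the clocks and choices at $b$, at its relays from item 3, and at the roots. Conditionally on those clocks and choices,

$$I_s\sim\mathrm{Binomial}(2n,Y_s),$$

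where the law of the process $Y$ does not depend on $n$ or $\tau$. Moreover $\int_0^\infty\mathbb EY_s\,ds\le2$, because the interval between rings that contains an independent time has mean length at most $2$.

Let $\kappa(s)$ and $\kappa_o(s)$ be the densities of arrival at this root from a club and from the chair. Each is $\eta$ times the probability of being in a club at time $s$. Both are therefore at most $\eta$, and as $\tau\to\infty$,

$$\kappa(s)/\eta\to1,\qquad\kappa_o(s)/\eta\to1-e^{-s}.$$

These arrivals are independent of $I$. The chair's block wins exactly when it contains at least $n$ ordinary members. The club member's block wins if it contains at least $n+1$. Hence

$$\limsup_{J\to\infty}\ \limsup_{K\to\infty}\ \ell\ \le\ 7\int_0^\infty\big[\kappa_o(s)\,\mathbb P(I_s\ge n)-\kappa(s)\,\mathbb P(I_s\ge n+1)\big]ds .$$

Divide the right side by $7\eta$ and let $\tau\to\infty$. Since $\mathbb P(I_s\ge n)\le2\,\mathbb EY_s$, dominated convergence gives the limit

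$$\int_0^\infty\mathbb P(I_s=n)\,ds-\int_0^\infty e^{-s}\,\mathbb P(I_s\ge n)\,ds.\tag{S12}$$

The first term comes from the chair being pivotal. It is at most $8/\sqrt n$, because $\binom{2n}{n}[Y(1-Y)]^n\le4Y/\sqrt n$.

The second term comes from the chair lagging behind its neighbours. It is bounded below independently of $n$. To see this, choose $t_1$ so that an ordinary member's lineage reaches $b$ by time $t_1$ with probability at least $3/4$. With a positive probability independent of $n$, all of the following occur:

- the clock of $b$ does not ring before $t_1$;
- the lineage at $b$ reaches the fixed root before $t_1+1$;
- the clock of that root does not ring before $t_1+1$.

On this event $Y_s\ge3/4$ for all $s\le1$, so $I_s\ge n$ with conditional probability at least $1/2$.

The expression (S12) is therefore negative for large $n$. Choosing $\tau$, $J$ and $K$ in turn gives $\Lambda<0$ by Eq. (S11). The argument covers both tie conventions, so it also applies to the dual rules. By Lemma 2, both consensus states are traps.

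Finally, weight each vote by $h_i$. The degrees are integers, so every group becomes aligned with margin at least $|g|^{-\zeta}$. The populations are bounded and have a uniform spectral gap, so Theorems 1 and 2 apply. ∎
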